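# LIGHT TAILS AND THE ORDER OF CONSISTENCY OF DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Let $J_n^*$ be the least mean integrated square error (M.I.S.E.) attainable by a kernel estimate of a density $f$. Watson and Leadbetter showed that $J_n^*$ has exact order $n^{-1+1/(2p)}$ when the modulus of the characteristic function is asymptotic to a multiple of $|t|^{-p}$, $p>\frac12$. We find the tail condition under which estimates of other kinds improve this order.

A single estimate is constructed, using no knowledge of $f$. Whenever the modulus is regularly varying of index $-p<-\frac12$, its M.I.S.E. is at most $(1+o(1))J_n^*$. Its M.I.S.E. is $o(J_n^*)$ if in addition
$$\liminf_{y\to\infty}y^{-1}\log\log Ee^{y|X|}=0,$$
as happens for bounded support or Gaussian tails. This condition is sharp. For every $\beta>0$ and every estimate, some density in the Watson–Leadbetter class has tails $O(\exp(-\beta|x|\log|x|))$ and is estimated with no gain in order.

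For densities on a bounded interval, with $p>1$ and a prescribed remainder in the asymptotic relation, we also find the minimax order. When the remainder decreases like a power of $t$, the minimax M.I.S.E. has order $\{n\log n/(\log\log n)^2\}^{-1+1/(2p)}$.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent copies of a variable $X$ with square integrable density $f$. Write $\Phi_h(t)=\int e^{itx}h(x)\,dx$ and $\phi=\Phi_f$. An *estimate* is a sequence of measurable maps $\hat f_n$ from samples to $L^2$. Its M.I.S.E. is $J_n=E\int(\hat f_n-f)^2$.

Watson and Leadbetter [13] proved that the minimum of $J_n$ over kernel estimates $n^{-1}\sum\delta_n(x-X_i)$, the kernel being allowed to depend on $f$, is
$$J_n^*=\frac1{2\pi}\int\frac{|\phi|^2(1-|\phi|^2)}{1+(n-1)|\phi|^2}\,dt. \tag{1.1}$$
Suppose that $\phi$ decreases algebraically, that is,
$$|t|^p|\phi(t)|\to K^{1/2}\quad(|t|\to\infty),\qquad p>\tfrac12,\ K>0. \tag{1.2}$$
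They showed that then
$$n^{1-1/(2p)}J_n^*\to\frac{K^{1/(2p)}}{2\pi}\int\frac{dt}{1+|t|^{2p}}, \tag{1.3}$$
and they gave a kernel, depending on $p$ and $K$, which attains this limit.

Later work has largely treated (1.3) as the target. Davis [4] obtained the same order with the Fourier integral estimate. Cline [3] extended the asymptotics to regularly varying and to oscillating characteristic functions. Rigollet [10] and Efromovich [6] showed that data-driven shrinkage matches the best kernel whose transform is constant on suitable blocks. Efromovich's inequalities cover all square integrable densities, and under (1.2) this benchmark is asymptotic to $J_n^*$. Plug-in versions of the optimum kernel appear in [1] and [11].

Wavelet thresholding [5] does beat the order of linear estimates, but on classes defined by spatially inhomogeneous smoothness, which (1.2) does not postulate. We know of no earlier result which draws a better order from (1.2) and a bound on the tails.

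Our upper bound needs only the following consequence of (1.2):
$$|\phi|\ \text{is regularly varying at infinity with index}\ -p<-\tfrac12. \tag{1.4}$$
Put $\Lambda(y)=Ee^{y|X|}$. We call $f$ *lighter than Poisson* if $\Lambda$ is finite and
$$\liminf_{y\to\infty}y^{-1}\log\log\Lambda(y)=0. \tag{1.5}$$
This holds if, for every $\beta$, one has $P(|X|>x)\le e^{-\beta x\log x}$ for all large $x$. For a Poisson variable the limit in (1.5) equals 1.

The reason for the gain is as follows. Under (1.4), $|\phi|$ is nearly constant on a distant interval of length $L$, so only the phase has to be estimated there. Under (1.5), the error of the empirical characteristic function is an entire function of restricted growth. We show that functions of constant modulus can differ by such entire functions in very few ways. To a fixed accuracy, half of the sample therefore leaves only $O(L)$ possibilities for $\phi$ on the interval, and the other half chooses among them at negligible cost.

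Several tools are borrowed. A growth condition of the form (1.5) occurs in Ostrovskii's extension of Marcinkiewicz's theorem on zero-free characteristic functions (see [9]), and Lemma 2 is an elementary statement of that kind. Continuing $|F|^2$ analytically as $F(z)\overline{F(\bar z)}$ is standard in phase retrieval [7]. Selection by a held-out sample (for example [14]), the use of random signs to produce bounded functions [8], and Fano's method [12] are also classical.

Section 2 contains preliminaries. Section 3 constructs the estimate and proves that $J_n=o(J_n^*)$ under (1.4) and (1.5). Section 4 shows that the tail condition is sharp. Section 5 measures the gain for bounded support and $p>1$.

**2. Minimum M.I.S.E. and the choice among estimates.** The letters $C,c$ denote positive constants which may change from line to line. We write $z=t+iy$ and $F^*(z)=\overline{F(\bar z)}$. An estimate is specified by an estimate $\hat\phi$ of $\phi$ on $[0,\infty)$, extended by conjugate symmetry, so that
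$$\pi J_n=E\int_0^\infty|\hat\phi-\phi|^2\,dt.$$

We use the following form of the Paley–Wiener theorem. If $H$ is entire and $\int|H(t+iy)|^2dt$ is locally bounded in $y$, then there is an $h\in L^2$ such that, for every $y$, $H(\cdot+iy)$ is the transform of $e^{-xy}h(x)$.

Under (1.4), choose integers $N=N_n\to\infty$ with $n|\phi(N)|^2\to1$. The uniform convergence theorem and Karamata's theorem [2] give $N=n^{1/(2p)+o(1)}$ and
$$n|\phi(Nx)|^2\to x^{-2p},\qquad \frac nN\int_{TN}^\infty|\phi|^2\,dt\to\frac{T^{1-2p}}{2p-1}. \tag{2.1}$$
The first limit is locally uniform in $x>0$, and the second holds for each $T>0$. Substituting in (1.1), we obtain
$$\frac{\pi n}{N}J_n^*\to\int_0^\infty\frac{dx}{1+x^{2p}}. \tag{2.2}$$

LEMMA 1. *Let $S$ be a bounded interval and let $\theta_1,\dots,\theta_\nu\in L^2(S)$ be fixed. Let $\tilde\phi$ be the empirical characteristic function of $r$ observations, and let $\hat\theta$ be the first $\theta_j$ nearest to $\tilde\phi$ in $L^2(S)$. Then $\|\hat\theta-\phi\|\le\min_j\|\theta_j-\phi\|+Y$, where*
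$$EY^2\le C\left\{\frac{v\log 2\nu}{r}+\frac{|S|\log^22\nu}{r^2}\right\},\qquad v=\int_{-|S|}^{|S|}|\phi|\,dt,$$
*and $C$ is absolute.*

PROOF. Suppose $\theta_1$ attains the minimum $d_1$, and put $d=\|\hat\theta-\phi\|$. Let $u_j$ be the unit vector along $\theta_j-\theta_1$, or zero if these functions coincide. Set
$$Y=2\max_j|\operatorname{Re}\langle u_j,\tilde\phi-\phi\rangle|.$$
The inequality $\|\hat\theta-\tilde\phi\|\le\|\theta_1-\tilde\phi\|$ gives $d^2\le d_1^2+(d+d_1)Y$, so $d\le d_1+Y$.

Each real part in the definition of $Y$ is an average of $r$ independent centred variables. These are bounded by $2|S|^{1/2}$ and have variance at most
$$\iint|u_j(s)u_j(t)\phi(s-t)|\,ds\,dt\le v.$$
By Bernstein's inequality, $Y/2$ exceeds $(2vx/r)^{1/2}+2|S|^{1/2}x/r$ with probability at most $2\nu e^{-x}$. Integration gives the bound. ∎

**3. Densities lighter than Poisson.**

THEOREM 1. *There is an estimate, depending on the sample alone, with the following properties for every density satisfying* (1.4).

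(i) $\limsup J_n/J_n^*\le1$.

(ii) *If* (1.5) *also holds, then $J_n/J_n^*\to0$.*

*In particular, $n^{1-1/(2p)}J_n\to0$ under* (1.2) *and* (1.5).

Part (i) is essentially known from the work cited above, and is included to show that nothing is lost for heavier tails. The new assertion is (ii). The analytic facts are proved in 3A, a family of preliminary estimates is studied in 3B, and these are combined in 3C.

3A. *Functions of nearly constant modulus.*

LEMMA 2. *Let $V\ge1$ be nondecreasing, with $\liminf_{y\to\infty}y^{-1}\log V(y)=0$. If $\psi$ is entire and*
$$|\operatorname{Im}\psi(t+iy)|\le2\log(2+|t|)+V(|y|),$$
*then $\psi$ is a polynomial of degree at most one.*

PROOF. The gradient estimate for harmonic functions on unit discs gives
$$|\psi'(t+iy)|\le C\{\log(3+|t|)+V(|y|+1)\}.$$
Hence the entire function $H(z)=\{\psi'(z)-\psi'(0)\}/z$ satisfies $\int|H(t+iy)|^2dt\le CV(|y|+1)^2$. Write $H=\Phi_h$, and apply Parseval's formula on the lines at heights $\pm y$. For all $\eta,y>0$ this gives
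$$\int_{|x|>\eta}|h|^2\,dx\le Ce^{-2\eta y}V(y+1)^2.$$
The right side has lower limit zero as $y\to\infty$. Thus $h=0$, and $\psi'$ is constant. ∎

Write $\|P\|_L^2=(2L)^{-1}\int_{-L}^L|P(t)|^2dt$.

LEMMA 3. *Let $\omega\ge3$ be nondecreasing, with $\liminf_{y\to\infty}y^{-1}\log\log\omega(y)=0$. There is a constant $C_\omega$ with the following property. Given $L\ge1$ and $0<\epsilon<1$, for all sufficiently large $R$ a family of polynomials has at most $C_\omega L/\epsilon^2$ members, provided that its members satisfy*

(a) $\big||P(t)|-1\big|\le1/R$ *for $-R\le t\le R$;*

(b) $|P(z)-Q(z)|\le2(2+|t|)\,\omega(|y|)$ *for $|t|,|y|\le R$;*

(c) $\|P-Q\|_L\ge\epsilon$ *when $P\ne Q$.*

PROOF. Put $V=2\log\omega+2$ and $A=2\log2+V(1)$. We claim that, for large $R$, any three distinct members $P_1,P_2,P_3$ satisfy
$$\|P_1-e^{i(\mu t+\gamma)}P_2\|_L\le\epsilon/4\quad\text{for some }|\mu|\le A,\ 0\le\gamma\le2\pi. \tag{3.1}$$

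Suppose not, and take a sequence of offending triples with $R\to\infty$. By (b) and Montel's theorem, we may assume that each difference $P_j-P_k$ converges locally uniformly to an entire function $D_{jk}$. By (c), $D_{jk}\not\equiv0$ for $j\ne k$. Define the meromorphic function
$$F=\frac{D_{13}D_{23}^*}{D_{13}^*D_{23}}.$$

Fix a real $t$ with $D_{13}(t)D_{23}(t)\ne0$, and let $(u_1,u_2,u_3)$ be any limit point of $(P_1(t),P_2(t),P_3(t))$. By (a), $|u_j|=1$. Also $u_j-u_k=D_{jk}(t)$, so that
$$\overline{D_{jk}(t)}=\frac1{u_j}-\frac1{u_k}=-\frac{D_{jk}(t)}{u_ju_k}.$$
It follows that
$$F(t)=\frac{u_1}{u_2},\qquad F(t)+\frac1{F(t)}=2-|D_{12}(t)|^2. \tag{3.2}$$

The identity $F+1/F=2-D_{12}D_{12}^*$ therefore holds throughout the plane. Its right side is entire, so $F$ has neither zeros nor poles. Moreover
$$\max(|F|,1/|F|)\le3+|D_{12}D_{12}^*|\le7(2+|t|)^2\omega(|y|)^2.$$
Thus $F=e^{i\psi}$, where $\psi$ is entire, is real on the real axis, and satisfies the hypothesis of Lemma 2. Hence $\psi(z)=\mu z+\gamma$ with $\mu,\gamma$ real and $|\mu|=|\operatorname{Im}\psi(i)|\le A$.

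The first identity in (3.2) holds for every limit point, so $P_1-FP_2\to0$ almost everywhere on $[-L,L]$. Bounded convergence contradicts the choice of the triples. This proves (3.1).

Now suppose the family has at least three members, and fix one of them as $P_2$. By (3.1), each other member is assigned a pair $(\mu,\gamma)$. Since $|P_2|\le2$ on $[-L,L]$, condition (c) forces the pairs of distinct members to satisfy
$$L|\mu-\mu'|+|\gamma-\gamma'|\ge\epsilon/4.$$
There are at most $CAL/\epsilon^2$ such pairs. ∎

No regularity of the individual polynomials was assumed. Only their differences were controlled off the real axis.

3B. *Preliminary estimates.* An *index* consists of integers $T\ge2$ and $R>L\ge1$, rationals $q>0$ and $\epsilon\in(0,1)$, and positive integers $\omega_0,\dots,\omega_R$. There are countably many indices. Fix an enumeration of the polynomials whose coefficients have rational real and imaginary parts.

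Given an index and a positive integer $N$, define $\hat\phi$ as follows. Let $\phi_1,\phi_2$ be the empirical characteristic functions of two disjoint subsamples of size $\lfloor n/2\rfloor$. On $[0,N/T]$ put $\hat\phi=\phi_1$. Starting at $N/T$, lay down consecutive intervals of length $2L$ until $NT$ is covered. Beyond the last interval put $\hat\phi=0$.

For the interval with centre $s$, set
$$\alpha_s=n^{-1/2}(s/N)^{-q},\qquad Z(z)=\phi_1(s+z)/\alpha_s.$$
Call a polynomial $P$ *admissible* if it satisfies (a) of Lemma 3 and
$$|P(z)-Z(z)|\le(2+|t|)\,\omega_{\lceil|y|\rceil}\qquad(|t|,|y|\le R).$$

Run through the enumeration, retaining each admissible polynomial whose $\|\cdot\|_L$-distance from all those already retained is at least $\epsilon$. The retained family is finite by Montel's theorem, and it depends measurably on the first subsample. Let $\hat P$ be its first member nearest to $\phi_2(s+\cdot)/\alpha_s$ in $\|\cdot\|_L$, or zero if the family is empty. On this interval put $\hat\phi(s+t)=\alpha_s\hat P(t)$.

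LEMMA 4. *Suppose* (1.4) *and* (1.5) *hold, and take $N=N_n$. For every $\eta>0$ there is an index for which*
$$\limsup\frac nN\,E\int_0^\infty|\hat\phi-\phi|^2\,dt\le\eta.$$

PROOF. The parameters are chosen in the order $T,\epsilon,\omega,L,R,q$. For the present, fix $T$ and $\epsilon$, restrict $q$ to $(0,p+1]$, and put $\tau=(2T)^{2p+2}$. For large $n$ all centres lie in $[N/T,2NT]$, so
$$\tau^{-1}\le n\alpha_s^2\le\tau.$$

Let $\theta(z)=\phi(s+z)/\alpha_s$, which is entire. We have $E|Z(z)-\theta(z)|^2\le3\tau\Lambda(2|y|)$. Therefore
$$\Xi=\iint\frac{|Z-\theta|^2(t+iy)}{(1+t^2)(1+y^2)\Lambda(2|y|)}\,dt\,dy$$
has mean at most $3\pi^2\tau$. The mean value inequality on unit discs gives
$$|Z(z)-\theta(z)|^2\le\pi^{-1}\Xi\,(2+|t|)^2(2+|y|)^2\Lambda(2|y|+2).$$
For all $k\ge0$ define
$$\omega_k=\left\lceil7\tau^{1/2}\epsilon^{-1}(2+k)\Lambda(2k+2)^{1/2}\right\rceil.$$
By Markov's inequality, with probability at least $1-\epsilon^2$,
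$$|Z(z)-\theta(z)|\le\tfrac12(2+|t|)\,\omega_{\lceil|y|\rceil}\quad\text{for all }z. \tag{3.3}$$

By (1.5) and the monotonicity of $\Lambda$, Lemma 3 applies to $\omega(y)=\omega_{\lceil y\rceil}$. For any $L$, we may thus choose $R$ so that the retained family always has at most $\nu=C_\omega L/\epsilon^2$ members. The constant $C_\omega$ does not depend on $L$.

Next choose $q$ so near to $p$ that $|x^{q-p}-1|\le1/(3R)$ on $[1/T,2T]$. By (2.1), for large $n$ we have $\big||\theta|-1\big|\le1/(2R)$ on $[-R,R]$, uniformly in the centre $s$. On the event (3.3), every polynomial in the enumeration which is close enough to $\theta$ on the square $|t|,|y|\le R$ is then admissible. Such polynomials exist, so some retained polynomial lies within $2\epsilon$ of $\theta$. Off that event, $\|\hat P-\theta\|_L\le4$.

Apply Lemma 1 conditionally on the first subsample, noting that $v\le2L^{1/2}\|\phi\|_2$. This gives, uniformly in $s$,
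$$E\|\hat P-\theta\|_L^2\le24\epsilon^2+C\tau L^{-1/2}\log(2C_\omega L/\epsilon^2)+o(1),$$
where $C$ depends only on $f$. Take $L$ so large that the middle term is at most $\epsilon^2$, and then take $R$ and $q$ as above.

The intervals have total length at most $2NT$. Adding the errors on the two remaining ranges, and using (2.1), we obtain
$$\limsup\frac nN\,E\int_0^\infty|\hat\phi-\phi|^2\,dt\le\frac3T+50T\tau\epsilon^2+\frac{T^{1-2p}}{2p-1}.$$
This is at most $\eta$ if $T$ is large and $\epsilon$ is then small. ∎

3C. *Proof of Theorem 1.* Reserve $r=\lceil n/\log n\rceil$ observations. From the other $n'=n-r$, with empirical characteristic function $\phi_{n'}$, form the following candidates for each integer $1\le N\le n$:

- the estimates of 3B belonging to the first $n$ indices in a fixed enumeration;
- the estimates $\phi_{n'}(t)/\{1+(t/N)^{2q}\}$, for the first $n$ rationals $q>\frac12$ in a fixed enumeration.

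Use the reserved observations to choose among these, as in Lemma 1, with $S=[0,n]$. Put the resulting estimate equal to zero for $t>n$. For the finitely many $n$ at which the subsamples would be empty, define it arbitrarily.

There are at most $2n^2$ candidates, and (1.4) gives $v\le n^{(1-p)_++o(1)}$. Since $(1-p)_+<1/(2p)$, Lemma 1 yields $EY^2=o(N_n/n)$. By (2.1) we also have $\int_n^\infty|\phi|^2=o(N_n/n)$ and $N_{n'}\sim N_n$. Minkowski's inequality now gives
$$\limsup\frac{\pi n}{N_n}J_n\le\limsup\frac n{N_n}E\int_0^\infty|\hat\phi-\phi|^2\,dt, \tag{3.4}$$
where $\hat\phi$ is any candidate with a fixed index, or a fixed $q$, and $N=N_{n'}$. Part (ii) follows from Lemma 4 and (2.2).

For (i), take a candidate of the second kind with $q$ near $p$. Decompose its risk into variance and squared bias. By (2.1), with Karamata's theorem controlling the bias on $[0,\eta N]$ for small $\eta$, the right side of (3.4) equals
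$$\int_0^\infty\frac{1+x^{4q-2p}}{(1+x^{2q})^2}\,dx.$$
As $q\to p$ this tends to the limit in (2.2). ∎

**4. Tails of Poisson type.** Just beyond (1.5), functions such as $\exp(i\sin\delta t)$ become available, and the phase can vary freely.

THEOREM 2. *Given $p>\frac12$, $K>0$ and $\beta>0$, there is a $c>0$ with the following property. For every estimate there is a bounded density $f$ satisfying* (1.2), *with $f(x)=O(e^{-\beta|x|\log|x|})$ as $|x|\to\infty$, such that*
$$\liminf_{n\to\infty}n^{1-1/(2p)}J_n\ge c.$$

The density is the same for all $n$, and the estimate may use $p$, $K$ and $\beta$. A random phase is introduced in 4A and turned into a density in 4B. The theorem is proved in 4C, and combined with Theorem 1 in 4D.

4A. *A random phase.* Put $\delta=1/(2\beta)$. Let $b$ be a real even Schwartz function whose transform is nonnegative, vanishes outside $[-\delta,\delta]$, and equals 1 near the origin. Then $b$ is entire, $\int b=1$, and for every $r$
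$$|b(t+iy)|\le C_r(1+|t|)^{-r}e^{\delta|y|}.$$

Let $B(z)=\frac\pi2\int_{-\infty}^0b(z+u)\,du$. The same bounds hold for $B$ when $t\le0$, and for $\frac\pi2-B$ when $t\ge0$. With independent symmetric signs $\sigma_1,\sigma_2,\dots$, define
$$U_\sigma(z)=\exp\Big\{i\sum_{k\ge1}\sigma_kB(z-k)\Big\}.$$
This function is entire and has modulus one on the real axis.

Write $\mathcal E(y)$ for any bound of the form $\exp(Ce^{\delta|y|})$. Since $\sum_k|\operatorname{Im}B(z-k)|\le Ce^{\delta|y|}$, we have $|U_\sigma(t+iy)|\le\mathcal E(y)$.

LEMMA 5. *Let $w\in L^1\cap L^2$, let $S=\int w(t)U_\sigma(t+iy)\,dt$, and let $S_m=E(S\mid\sigma_1,\dots,\sigma_m)$ for $m\ge0$. Then*
$$|S_m|\le\mathcal E(y)\int|w(t)|\{1+(t-m)_+\}^{-2}dt,$$
*and, for $x>0$,*
$$P\{|S-S_m|>x\,\mathcal E(y)\|w\|_2\mid\sigma_1,\dots,\sigma_m\}\le4e^{-x^2}.$$

PROOF. Write $B_j=B(t+iy-j)$. Then
$$S_m=\int w\prod_{j\le m}e^{i\sigma_jB_j}\prod_{j>m}\cos B_j\,dt.$$
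Each factor has modulus at most $e^{|\operatorname{Im}B_j|}$, and $|\cos B_{m+1}|\le\mathcal E(y)\{1+(t-m)_+\}^{-2}$. This proves the first bound.

The integrand of $S_k-S_{k-1}$ contains the factor $\sin B_k\cos B_{k+1}$, whose modulus is at most $\mathcal E(y)(1+|t-k|)^{-2}$. Thus $|S_k-S_{k-1}|\le d_k$, where
$$d_k=\mathcal E(y)\int|w(t)|(1+|t-k|)^{-2}dt.$$
By Schwarz's inequality, $\sum d_k^2\le\mathcal E(y)\|w\|_2^2$. Apply Azuma's inequality to the real and imaginary parts. ∎

4B. *The densities.* For $t_1\ge1$ let
$$a(z)=K^{1/2}\int_{t_1}^\infty b(z-u)u^{-p}du.$$
Then $t^pa(t)\to K^{1/2}$ as $t\to+\infty$. For $u\ge t_1$ we have
$$u^{-p}\le2^p(t_1+|t|)^{-p}(1+|t-u|)^p,\qquad t_-:=\max(-t,0)\le|t-u|.$$
Hence, with $C$ independent of $t_1$,
$$|a(t+iy)|\le Ce^{\delta|y|}(t_1+|t|)^{-p}(1+t_-)^{-2}. \tag{4.1}$$

Let $q_\sigma\in L^2$ have transform $aU_\sigma$, and put $h_\sigma=2\operatorname{Re}q_\sigma$. Let $g$ be the density proportional to $\exp(-\beta\langle x\rangle\log\langle x\rangle)$, where $\langle x\rangle=(1+x^2)^{1/2}$. It is a Schwartz function.

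LEMMA 6. *If $t_1$ is large enough, the set $\mathcal G=\{\sigma:|h_\sigma|\le g/4\text{ a.e.}\}$ has probability at least $\frac12$. Moreover, if $\sigma$ and $\sigma'$ agree in their first $m\ge1$ places, then*
$$\int(h_\sigma-h_{\sigma'})^2/g\le Cm^{1-2p}. \tag{4.2}$$

PROOF. For an integer $j$, put $I_j=[j,j+1]$ and $y_j=-\delta^{-1}\operatorname{sgn}(j)\log(2+|j|)$. On $I_j$ we have
$$e^{xy_j}\mathcal E(y_j)\le\Gamma_j:=\exp\{-2\beta|j|\log(2+|j|)+C(1+|j|)\}.$$
Whatever the value of $C$,
$$\sum_j(\Gamma_j+\Gamma_j^2)\sup_{I_j}(1/g)<\infty. \tag{4.3}$$

Fix $0<\alpha<\min(1,p-\frac12)$ and put $\eta=p-\frac12-\alpha$. For $0<\epsilon\le1$, multiply $aU_\sigma$ by $e^{-\epsilon z^2}$. This replaces $q_\sigma$ by its convolution $q_{\sigma,\epsilon}$ with a normal density. We have $2\pi q_{\sigma,\epsilon}(x)=e^{xy}S(x)$, where $S(x)$ is the integral of Lemma 5 with
$$w_x(t)=a(t+iy)e^{-\epsilon(t+iy)^2}e^{-itx}.$$
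By (4.1) and Lemma 5 with $m=0$, uniformly in $\epsilon$ and $t_1$,
$$|ES(x)|+\|w_x\|_2\le\mathcal E(y)t_1^{-\eta},\qquad\|w_x-w_{x'}\|_2\le\mathcal E(y)t_1^{-\eta}|x-x'|^\alpha.$$

Lemma 5 therefore bounds the $L^r$ norm of an increment of $S-ES$ by $C_r\mathcal E(y)t_1^{-\eta}|x-x'|^\alpha$, for every $r$. Kolmogorov's continuity estimate with $r>1/\alpha$ gives
$$E\sup_{I_j}|S|\le\mathcal E(y)t_1^{-\eta}.$$
Take $y=y_j$ and let $\epsilon\to0$. Since $q_{\sigma,\epsilon}\to q_\sigma$ almost everywhere, Fatou's lemma gives
$$E\operatorname*{ess\,sup}_{I_j}|q_\sigma|\le\Gamma_jt_1^{-\eta}.$$
The first assertion follows from (4.3) and Markov's inequality.

For (4.2), the decay of $B$ gives
$$|U_\sigma-U_{\sigma'}|(t+iy)\le\mathcal E(y)(m-t)^{-p}\qquad(t\le m/2).$$
For $t>m/2$ use (4.1) and the bound $|U_\sigma|\le\mathcal E(y)$. Together these show that
$$\int|a(U_\sigma-U_{\sigma'})|^2(t+iy)\,dt\le\mathcal E(y)m^{1-2p}.$$
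Parseval's formula at height $y_j$ gives $\int_{I_j}|q_\sigma-q_{\sigma'}|^2\le\Gamma_j^2m^{1-2p}$. Now sum, using (4.3). ∎

Fix such a $t_1$. For $\sigma\in\mathcal G$ put
$$f_\sigma=\Big(1-\int h_\sigma\Big)g+h_\sigma.$$
This is a density lying between $g/2$ and $3g/2$, so it has the required tails. The transform of $h_\sigma$ is $(aU_\sigma)(t)+\overline{(aU_\sigma)(-t)}$. Hence, uniformly in $\sigma\in\mathcal G$,
$$K^{-1/2}t^p\Phi_{f_\sigma}(t)=U_\sigma(t)+o(1)\qquad(t\to+\infty). \tag{4.4}$$
In particular, (1.2) holds. If $\sigma,\sigma'\in\mathcal G$ agree in their first $m$ places, then
$$\int\frac{(f_\sigma-f_{\sigma'})^2}{f_{\sigma'}}\le2\int\frac{(h_\sigma-h_{\sigma'})^2}{g}\le Cm^{1-2p}. \tag{4.5}$$

4C. *Proof of Theorem 2.* Let $m=\lceil Tn^{1/(2p)}\rceil$, where $T$ will be chosen below, and let $I=[2m,3m]$. For $t\in I$, let $\Psi(t)$ be the point of the closed unit disc nearest to $K^{-1/2}t^p\Phi_{\hat f_n}(t)$.

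Put $c_1=3^{-2p}K/(8\pi)$. Suppose that $\sigma\in\mathcal G$ and $\int(\hat f_n-f_\sigma)^2\le c_1m^{1-2p}$. Parseval's formula and (4.4) give $\int_I|\Psi-U_\sigma|^2\le m/2$ for large $n$. Since $|U_\sigma|=1$, the sample then lies in the set
$$A_\sigma=\Big\{\operatorname{Re}\int_I\overline\Psi U_\sigma\,dt\ge m/4\Big\}.$$

Fix the sample and $\sigma_1,\dots,\sigma_m$, and apply Lemma 5 with $y=0$ and $w=\overline\Psi1_I$. Here $|S_m|\le C$ and $\|w\|_2\le m^{1/2}$. For large $n$, the probability over the remaining signs that the sample lies in $A_\sigma$ is therefore at most $4e^{-c_2m}$. The constant $c_2>0$ depends only on $b$.

For each initial segment $\sigma_1,\dots,\sigma_m$ which has an extension in $\mathcal G$, fix one such extension $\sigma'$. Write $P_\sigma$ for the law of the sample under $f_\sigma$. Schwarz's inequality and (4.5) give, for $\sigma\in\mathcal G$,
$$P_\sigma(A_\sigma)\le\exp(Cnm^{1-2p})\,P_{\sigma'}(A_\sigma)^{1/2}.$$
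Average over the signs, using the theorems of Jensen and Fubini. If $T^{2p}\ge4C/c_2$, we obtain
$$E\{1_{\mathcal G}(\sigma)P_\sigma(A_\sigma)\}\le2\exp(CT^{-2p}m-c_2m/2)\le2e^{-c_2m/4}.$$

These bounds are summable in $n$. Hence $P_\sigma(A_\sigma)\to0$ for almost every $\sigma\in\mathcal G$. For any such $\sigma$, the M.I.S.E. at $f_\sigma$ is at least $(1-o(1))c_1m^{1-2p}$. The theorem follows with $c=c_1T^{1-2p}$. ∎

4D. *A necessary and sufficient condition.*

COROLLARY. *Fix $p>\frac12$ and $K>0$. Let $W\ge0$ be a function on $[0,\infty)$ with $W(x)/x$ nondecreasing. Consider the densities which satisfy* (1.2) *and $Ee^{W(|X|)}<\infty$. Some estimate has $J_n=o(J_n^*)$ at every one of them if and only if*
$$\limsup_{x\to\infty}\frac{W(x)}{x\log x}=\infty.$$

PROOF. Suppose the condition holds. Choose $x_k\to\infty$ so that $y_k=W(x_k)/x_k$ satisfies $y_k/\log x_k\to\infty$. By monotonicity, $y_kx\le y_kx_k+W(x)$ for all $x\ge0$. Hence $\Lambda(y_k)\le Ce^{x_ky_k}$ and $\log\log\Lambda(y_k)=o(y_k)$, so Theorem 1 applies.

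If the condition fails, the densities of Theorem 2 have $Ee^{W(|X|)}<\infty$ once $\beta$ is large enough. Compare that theorem with (1.3). ∎

**5. Densities of bounded support.** For bounded support, the size of the gain is governed by the remainder in (1.2).

Let $\ell$ be positive, nondecreasing and unbounded on $[1,\infty)$, with $\ell(t^2)\le2\ell(t)$ for large $t$. Iteration shows that $\ell(t)=O(\log t)$, and that $\ell(t^\gamma)\ge c_\gamma\ell(t)$ for each $\gamma>0$ and large $t$. Let $\mathcal B$ be the class of densities which vanish outside $[-1,1]$ and satisfy
$$\Big||t|^p|\phi(t)|-K^{1/2}\Big|\le e^{-\ell(|t|)}\qquad(|t|\ge t_0). \tag{5.1}$$

THEOREM 3. *Let $p>1$ and $K>0$, and let $t_0$ be fixed and sufficiently large in terms of $p,K,\ell$. Then, as $n\to\infty$,*
$$\inf_{\hat f_n}\sup_{f\in\mathcal B}J_n\asymp\left\{\frac{n\,\ell(n)}{\log^2\ell(n)}\right\}^{-1+1/(2p)}.$$

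Throughout this section $n$ is large, and
$$L=\ell(n),\qquad\lambda=L/\log^2L,\qquad M=(n\lambda)^{1/(2p)}.$$
The asserted order is $M^{1-2p}=M/(n\lambda)$.

5A. *The upper bound.* Put $M_0=M/\lambda$. Use the empirical characteristic function on $[0,M_0]$, and the estimate zero beyond the intervals introduced below, which cover $[M_0,M]$. Each of these two ranges contributes $O(M^{1-2p})$.

Choose $\rho=cL$ with $c$ so small that $\ell(M_0/2)\ge4\rho$ for large $n$. Cover $[M_0,M]$ by $O(M/L)$ consecutive intervals of length $\rho/3$. For the interval with centre $s$ put
$$\theta(z)=K^{-1/2}(s+z)^p\phi(s+z),\qquad|z|\le\rho.$$

The function $(z+i)^pe^{iz}\phi(z)$ has polynomial growth in the upper half-plane. It is bounded on the real axis, uniformly over $\mathcal B$, and so in the half-plane by the Phragmén–Lindelöf principle. This and the symmetric argument in the lower half-plane give $|\theta(z)|\le Ce^{|y|}$.

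Thus $|\theta\theta^*-1|\le Ce^{2\rho}$ on the disc $|z|\le\rho$, while (5.1) gives $|\theta\theta^*-1|\le Ce^{-4\rho}$ on its real diameter. In either half-disc, the diameter has harmonic measure at least $\frac12$ at points with $|z|\le\rho/3$. The two constants theorem gives
$$|\theta\theta^*-1|\le Ce^{-\rho}\le\tfrac12\qquad(|z|\le\rho/3).$$

On this smaller disc, therefore, $\theta$ has no zeros and $\big|\log|\theta|\big|\le CL$. Write $\theta=e^{i\psi}$ with $0\le\operatorname{Re}\psi(0)\le2\pi$. The bound on $\operatorname{Im}\psi$ shows that
$$\psi(z)=\sum_jc_j(3z/\rho)^j,\qquad|c_j|\le CL.$$
Truncate this series at degree $\lceil(p+2)\log_2L\rceil$, and round the real parts of the $c_j$ to multiples of $L^{-p-2}$. Since $|\theta|=1+O(e^{-4\rho})$ on the real segment, we obtain a real polynomial $P$ with
$$|\theta(t)-e^{iP(t)}|\le CL^{-p-1}\qquad(|t|\le\rho/6).$$
This polynomial belongs to a set of at most $\exp(C\log^2L)$ polynomials which does not depend on $f$.

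Apply Lemma 1 to the corresponding candidates $K^{1/2}(s+t)^{-p}e^{iP(t)}$, using the whole sample. Since $p>1$, we have $v\le C$. Since $M_0^{-2p}\le L^{2p-1}/n$, the best candidate has integrated squared error $O(1/n)$. Each interval thus contributes $O(\log^2L/n)$. The total is $O(M/(n\lambda))$, as required.

5B. *The lower bound.* Take $b$ as in 4A, now with $\delta=\frac14$, and put
$$a(t)=K^{1/2}\int_{|u|\ge t_1}b(t-u)|u|^{-p}du.$$
All moments of $b$ of positive order vanish. Taylor's formula therefore gives $a(t)=K^{1/2}|t|^{-p}+O(|t|^{-r})$ for every $r$. Also $a=\Phi_{h_0}$, where $h_0$ is real, vanishes outside $[-\frac14,\frac14]$, and satisfies $|h_0|\le Ct_1^{1-p}$.

Let $g$ be a smooth density supported in $[-1,1]$, with $g\ge\frac12$ on $[-\frac12,\frac12]$. Fix $t_1$ so large that $f_0=(1-a(0))g+h_0$ is a density and is at least $\frac14$ on $[-\frac12,\frac12]$. Since $\ell(t)=O(\log t)$, we may take $t_0$ so large that, for $|t|\ge t_0$,
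$$|t|^p|\Phi_{f_0}(t)-a(t)|+\big||t|^pa(t)-K^{1/2}\big|\le\tfrac12e^{-\ell(|t|)}. \tag{5.2}$$

The function
$$\zeta(u)=\frac{b(u)\sin^2\pi u}{b(0)\pi^2u}$$
is real, odd and Schwartz, and its transform vanishes outside $[-7,7]$. It has $\zeta'(0)=1$, and $\zeta'(k)=0$ at all other integers. With a constant $T\ge1$ to be chosen, put
$$\Omega=\frac{\log L}{200L},\quad m=\lceil T\Omega M\rceil,\quad M_1=\frac m\Omega,\quad Q=\lfloor L^{1/4}\rfloor,\quad d=\Big\lfloor\frac1{28\Omega}\Big\rfloor.$$
For $\xi=(\xi_{m+1},\dots,\xi_{2m})\in\{Q,2Q,\dots,Q^2\}^m$, define
$$\psi_\xi(t)=\sum_k\xi_k\{\zeta(\Omega t-k)+\zeta(\Omega t+k)\},\qquad V_\xi=\sum_{j=0}^d\frac{(i\psi_\xi)^j}{j!}.$$

The function $\psi_\xi$ is odd and bounded by $CL^{1/2}$. For every $r$ it is at most $C_r(M_1+|t|)^{-r}$ in modulus outside the range $M_1/2\le|t|\le4M_1$. Taylor's formula gives
$$|V_\xi-e^{i\psi_\xi}|\le|\psi_\xi|\,(e|\psi_\xi|/d)^d\le|\psi_\xi|L^{-d/3}\le|\psi_\xi|e^{-2L}. \tag{5.3}$$
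Consequently, with $C$ independent of $T$ for large $n$,
$$\int|a(V_\xi-1)|\le CM_1^{1-p},\qquad\int|a(V_\xi-1)|^2\le CM_1^{1-2p}. \tag{5.4}$$

Define $f_\xi$ by $\Phi_{f_\xi}=\Phi_{f_0}+a(V_\xi-1)$. The difference $f_\xi-f_0$ is real and has integral zero. It vanishes outside $[-\frac12,\frac12]$, because $7\Omega d\le\frac14$. By (5.4) it tends uniformly to zero. Thus $f_\xi$ is a density.

Moreover (5.3) gives
$$|t|^p|a(t)|\,|V_\xi(t)-e^{i\psi_\xi(t)}|\le\tfrac12e^{-\ell(|t|)}\qquad(|t|\ge t_0).$$
For $|t|\le n$ this uses $\ell(|t|)\le L$, and for $|t|>n$ it uses the decay of $\psi_\xi$. Together with (5.2), this shows that $f_\xi\in\mathcal B$.

By (5.4), the Kullback–Leibler divergence of the sample law under $f_\xi$ from that under $f_0$ is at most
$$4n\int(f_\xi-f_0)^2\le CnM_1^{1-2p}\le CT^{-2p}M_1/\lambda. \tag{5.5}$$

It remains to separate these densities. Suppose $\xi_k\ne\xi'_k$, and put
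$$\Delta(u)=(\psi_\xi-\psi_{\xi'})\big((k+u)/\Omega\big).$$
Then $|\Delta'(0)|\ge Q$. Bernstein's inequality for functions of exponential type gives $|\Delta^{(j)}|\le CL^{1/2}7^j$. Hence the Taylor polynomial $P$ of $\Delta$ at zero, of degree $D=\lfloor\frac1{12}\log L\rfloor$, differs from $\Delta$ by $o(1)$ on $[0,1]$.

Remez's inequality states that
$$\sup_{[0,1]}|P'|\le(4/|H|)^D\sup_H|P'|$$
for every set $H\subset[0,1]$ of positive measure. The set where $|P'|\le D^2$ therefore has measure at most $4(D^2/Q)^{1/D}=4e^{-3}+o(1)$. Its complement splits into $O(D)$ intervals on which $P'$ is monotone. Integration by parts bounds the integral of $e^{iP}$ over each of these by $4/D^2$.

Since $4e^{-3}<\frac14$, we conclude that $|\int_0^1e^{i\Delta}du|\le\frac14$ for large $n$. By (5.3),
$$\int_{k/\Omega}^{(k+1)/\Omega}|V_\xi-V_{\xi'}|^2dt\ge1/\Omega. \tag{5.6}$$

A Hamming ball of radius $m/2$ contains at most $2^mQ^{m/2}$ of the vectors $\xi$. We can therefore choose $\nu\ge2^{-m}Q^{m/2}$ vectors, any two of which differ in at least $m/2$ places. For this family,
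$$\log\nu\ge cm\log L\ge cM_1/\lambda.$$
On $[M_1,3M_1]$ we have $|a|\ge cM_1^{-p}$. Hence (5.6) gives $\int(f_\xi-f_{\xi'})^2\ge cM_1^{1-2p}$ for distinct members of the family.

Fix $T$ so large that (5.5) is at most $\frac14\log\nu$. By Fano's inequality, every rule for identifying $\xi$ has average error probability at least $\frac34-\log2/\log\nu$. Applying this to the member of the family nearest to $\hat f_n$ gives
$$\sup_{\mathcal B}J_n\ge cM_1^{1-2p}.$$
Since $M_1\sim TM$, the proof is complete. ∎

EXAMPLES. (1) A remainder $|t|^{-\gamma}$ in (5.1) corresponds to $\ell(t)=\gamma\log t$. The minimax M.I.S.E. then has order $\{n\log n/(\log\log n)^2\}^{-1+1/(2p)}$, whatever the value of $\gamma>0$.

(2) A remainder $1/\log|t|$ gives the order $\{n\log\log n/(\log\log\log n)^2\}^{-1+1/(2p)}$.

**General conclusions.** Under algebraic decrease, the minimum M.I.S.E. of kernel estimates has the same order whatever the tails of the density. The order attainable by arbitrary estimates does depend on the tails, and the boundary lies at $e^{-\beta|x|\log|x|}$. With lighter tails, in the sense of (1.5), one estimate improves the order at every density of the class. With tails of that size, no estimate does so. The negative statement concerns the class as a whole, since particular densities such as the gamma can be estimated faster by special methods.

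The convergence in Theorem 1 is for each fixed density, and we make no claim that its estimate is computationally practical. The estimate in Theorem 3 uses the parameters of the class. We have not determined the minimax order for bounded support when $\frac12<p\le1$.
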